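# Minimum enclosing balls of short curves: hardness and an algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ polygonal curves with at most $m$ vertices each, the minimum enclosing ball (MEB) problem asks for a center curve, of any complexity, that minimizes the largest Fréchet distance to the input. The known NP-hardness reductions produce long curves. We study how short the curves of a hard instance can be. In the plane, the problem is NP-hard for $m=3$ under both the discrete and the continuous Fréchet distance, whereas $m=2$ is easy. In 1D, it is NP-hard for $m=5$ under the discrete Fréchet distance. No such result holds for the continuous Fréchet distance in 1D unless P = NP: we solve its decision version in polynomial time for every fixed $m$. The degree of this polynomial must grow with $m$ unless FPT = W[1], as we also show that this case is W[1]-hard in $m$.

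# 1 Introduction

Trajectories and time series are often reduced to a few characteristic points before they are clustered. The resulting dataset consists of many curves, each of them short. A basic step in clustering such data is to find one center curve that represents a given cluster.

Struijs [14] shows that this step is NP-hard for the Fréchet distance, and suggests looking for natural classes of input curves that admit efficient algorithms. His reduction encodes strings as curves. It needs long curves both to store the strings and to count the letters of a solution, so it says nothing about curves with few vertices.

In this paper, we determine for which dimensions and which of the two Fréchet distances the hardness extends to curves of constant complexity. It extends in all cases but one.

## 1.1 Problem definition

A *curve* $g=\langle g_1,\dots,g_m\rangle$ in $\mathbb R^d$ is a sequence of vertices joined by line segments. Its *complexity* $|g|$ is the number of vertices.

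An *alignment* of two curves is a sequence of pairs of vertices. It leads from the two first vertices to the two last vertices, and each step advances by one vertex on one or both curves. The *discrete Fréchet distance* $\mathrm d_{dF}$ is the minimum, over all alignments, of the largest distance within a pair.

The *continuous Fréchet distance* is
$$\mathrm d_F(c,g)=\min_{\alpha,\beta}\ \max_{t\in[0,1]}\|c(\alpha(t))-g(\beta(t))\|,$$
where the curves are parametrized by $[0,1]$ and $\alpha,\beta$ are continuous non-decreasing surjections of $[0,1]$. The minimum is attained by piecewise linear maps [1]. Under either distance, we call paired points *matched*. We always have $\mathrm d_F\le \mathrm d_{dF}$.

The decision version of the *MEB problem* for a distance $\mathrm d$ is as follows. Given a set $G$ of $n$ curves of complexity at most $m$ and a radius $r$, is there a curve $c$ with $\mathrm d(c,g)\le r$ for all $g\in G$? The complexity of $c$ is not restricted.

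For $m\le2$, let $a$ and $b$ be the centers of the smallest balls enclosing the first and the last vertices, respectively. Since endpoints are always matched, $\langle a,b\rangle$ is optimal for both distances. In fixed dimension it can be found in expected linear time [16].

## 1.2 Related work

The hardness proof in [14], which also appears in Buchin et al. [5], reduces from the shortest common supersequence problem. Buchin, Driemel and Struijs [6] use related gadgets to show that the 1-median problem is W[1]-hard in the number of curves. Bulteau, Froese and Niedermeier [7] prove W[1]-hardness in the same parameter for the mean under dynamic time warping. The curves in these reductions have unbounded complexity.

Driemel, Krivošija and Sohler [9] obtain hardness for clustering short curves, but their number of clusters is part of the input. Several exact algorithms bound the complexity of the *center* [2, 3, 6, 14]. That is a different restriction: the centers in our two constant-complexity reductions are long although the input curves are short. We are not aware of earlier results on the exact MEB problem for many curves of bounded complexity.

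For strings, Timkovskii [15] shows that the shortest common supersequence problem is NP-hard for strings of length two over an unbounded alphabet, where strings act as arcs of a digraph. Our planar reduction uses short curves as arcs in the same spirit. Combining required and forbidden subsequences, as we do in 1D, is familiar from consistent supersequence problems [11].

## 1.3 Results

The table gives the complexity of the decision problem.

| | Discrete Fréchet | Continuous Fréchet |
|---|---|---|
| $d=1$ | NP-hard for $m=5$ (Theorem 8) | polynomial for fixed $m$ (Theorem 17), W[1]-hard in $m$ (Theorem 12) |
| $d\ge2$ | NP-hard for $m=3$ (Theorem 4) | NP-hard for $m=3$ (Theorem 4) |

All three reductions use polynomially bounded integer coordinates. Unless P = NP, the bound $m=3$ is the smallest possible. For the discrete distance in 1D, we leave $m=3$ and $m=4$ open.

Theorem 8 also shows that the $k$-wise discrete Fréchet distance is NP-hard to compute for 1D curves with five vertices. The algorithm of Theorem 17 runs in polynomial time as soon as *one* input curve has bounded complexity.

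The reduction in [14] has a gap in the continuous case, which we describe at the end of Section 3.2. We do not rely on that reduction, and Theorem 12 gives an independent proof of NP-hardness for this case.

## 1.4 Techniques

A short curve cannot count to a large number, so we never bound the length of the center in the two constant-complexity reductions. Instead, each input curve either requires or forbids a short pattern in the center.

In the plane, a disk can exclude any one of many points in convex position while containing the others. Three vertices then suffice to say that one point may only be visited before another.

In 1D, we make the center rise and then fall. Each of many levels needs a zigzag on the way up or on the way down, and this choice colours the level. Five vertices can only compare two zigzags. To obtain constraints on three levels, we force certain pairs of zigzags to merge into one.

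This fails for the continuous distance, since an input curve can wait in the middle of an edge while the center oscillates. We show that, apart from a beginning and an end, all curves can then follow one short common curve, leaving it one at a time to make loops. This common curve is related to the signatures of [9]. For the beginning and the end we adapt to many curves the greedy idea that Bringmann and Künnemann [4] use for two separated 1D curves.

# 2 Hardness of the MEB problem in the plane

We reduce from 3-SAT with three literals per clause [12]. Number the literal occurrences $1,\dots,N$. Put
$$\varphi=\frac1{20N},\qquad \kappa=1-\cos\varphi,\qquad e(\theta)=(\sin\theta,\cos\theta).$$
Then $\varphi^2/4\le\kappa\le1/800$. Occurrence $i$ has two *sites* on the unit circle,
$$t_i=e((4i-1)\varphi),\qquad f_i=e((4i+1)\varphi).$$
All sites have angles in $(0,1/4]$, and any two differ in angle by at least $2\varphi$.

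We define a digraph on the sites. If occurrences $i$ and $j$ are complementary literals, add the arcs $t_i\to t_j$ and $t_j\to t_i$. For each clause, add a directed triangle on its three sites $f_i$.

For each occurrence $i$ and each site $p$, define the points
$$o=(0,0),\qquad z=(0,-10),\qquad w_i=(11-\tfrac32\kappa)\,e(4i\varphi),\qquad u_p=-(9+3\kappa)\,p.$$
The set $G$ contains the curve $\langle o,w_i,o\rangle$ for every $i$, and the curve $\langle u_q,z,u_p\rangle$ for every arc $p\to q$.

For the analysis, let $\rho=10+\kappa/4$ and let $H_p=\{x: x\cdot p>1-\frac{11}4\kappa\}$.

**Lemma 1.** *For every occurrence $i$ and every site $p$:*

1. *$z$ and all sites are within distance $10$ of $o$;*
2. *$t_i$ and $f_i$ are within distance $10$ of $w_i$;*
3. *$z$ and all sites other than $p$ are within distance $10$ of $u_p$;*
4. *no point of $H_p$ is within distance $\rho$ of the segment $u_pz$;*
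5. *every point within distance $\rho$ of $w_i$ lies in $H_{t_i}\cup H_{f_i}$.*

*Proof.* Part 1 is immediate. For part 2, the law of cosines bounds the squared distance by
$$(10-\tfrac32\kappa)^2+22\kappa=100-8\kappa+\tfrac94\kappa^2\le100.$$

For part 3, a site $q\ne p$ satisfies $1-p\cdot q\ge1-\cos2\varphi=4\kappa-2\kappa^2$. Hence
$$\|q-u_p\|^2\le(10+3\kappa)^2-18(4\kappa-2\kappa^2)=100-12\kappa+45\kappa^2\le100.$$
Also $\|z-u_p\|\le\|z+10p\|+\|10p+u_p\|\le\frac{10}4+1$.

For part 4, we have $z\cdot p\le-10\cos\frac14<-9.6$. So every point $y$ of the segment has $y\cdot p\le-9-3\kappa$. A point $x$ within distance $\rho$ of $y$ therefore has $x\cdot p\le1-\frac{11}4\kappa$.

For part 5, such a point $x$ satisfies $x\cdot e(4i\varphi)\ge1-\frac74\kappa$. Since $(t_i+f_i)/2=(1-\kappa)e(4i\varphi)$, the average of $x\cdot t_i$ and $x\cdot f_i$ is at least $(1-\kappa)(1-\frac74\kappa)>1-\frac{11}4\kappa$. ∎

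**Lemma 2.** *If the formula is satisfiable, then some curve $c$ has $\mathrm d_{dF}(c,g)\le10$ for all $g\in G$.*

*Proof.* Fix a satisfying assignment. Select $t_i$ if occurrence $i$ is true, and $f_i$ otherwise. No arc joins two selected sites of the form $t_i$, and no triangle is selected completely. So the selected sites have a topological order $p_1,\dots,p_N$. Take
$$c=\langle z,p_1,z,p_2,\dots,z,p_N,z\rangle.$$

For $\langle o,w_i,o\rangle$, match $w_i$ to the selected site of occurrence $i$, and match all other vertices of $c$ to a copy of $o$.

For $\langle u_q,z,u_p\rangle$, choose a copy of $z$ in $c$ that comes after $p$ if $p$ is selected, and before $q$ if $q$ is selected. Match this copy to all three vertices. Match the earlier vertices of $c$ to $u_q$ and the later ones to $u_p$. By parts 1–3 of Lemma 1, all matched pairs are within distance $10$. ∎

**Lemma 3.** *If some curve $c$ has $\mathrm d_F(c,g)\le\rho$ for all $g\in G$, then the formula is satisfiable.*

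*Proof.* Call a site $p$ *visited* if $c$ meets $H_p$, and fix a time $s_p$ at which it does. Some point of $c$ is matched to $w_i$, so by part 5 of Lemma 1, $t_i$ or $f_i$ is visited.

Let $p\to q$ be an arc between visited sites, and consider the matching of $c$ with $\langle u_q,z,u_p\rangle$. By part 4, $c(s_p)$ is matched only to points strictly before $z$, and $c(s_q)$ only to points strictly after $z$. Thus $s_p<s_q$, and the visited sites contain no directed cycle.

Make occurrence $i$ true whenever $t_i$ is visited. The 2-cycles ensure that this is consistent. Each triangle contains an unvisited site $f_i$, so each clause contains a true literal. ∎

It remains to round the coordinates. Move each input vertex by at most $\kappa/20$ onto a grid whose spacing is the inverse of an integer of size $O(N^2)$. This changes every Fréchet distance to a center by at most $\kappa/20$. Choose $r\in[10+\kappa/20,\,10+\kappa/5]$ on the same grid and scale to integers.

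Since $\mathrm d_F\le\mathrm d_{dF}$, Lemmas 2 and 3 show that the reduction is correct for both distances. It remains correct in higher dimensions, because projecting a center onto the plane increases no distance.

**Theorem 4.** *In every dimension $d\ge2$, the MEB problem is NP-hard for curves with at most three vertices, under both the discrete and the continuous Fréchet distance.*

# 3 Hardness of the MEB problem in 1D

## 3.1 Discrete Fréchet distance

We reduce from Set Splitting: given a family of sets of size two or three, can the elements be coloured with two colours so that no set is monochromatic? This problem is NP-complete [13; 12, problem SP4].

We first replace each triple $\{a,b,c\}$ by a triple $\{a',b',c'\}$ of new elements and the pairs $\{a,a'\}$, $\{b,b'\}$, $\{c,c'\}$. This preserves the answer and makes the triples disjoint. Number the elements $1,\dots,N$ so that each triple has the form $\{v,v+1,v+2\}$. We call its first two elements $v$ and $v+1$ *twins*.

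The radius is $T=2N+2$. For $0\le a\le T$, define the points
$$L_a=a+T,\qquad U_a=a-T.$$
They act as lower and upper bounds. A point $x$ within distance $T$ of $L_a$ satisfies $x\ge a$, and a point $x$ within distance $T$ of $U_a$ satisfies $x\le a$. For $x\in[0,T]$ both converses hold, and $x$ is within distance $T$ of $0$.

For intervals of elements $I=[v,w]$ and $I'=[v',w']$ with $w<v'$, define
$$X(I,I')=\langle U_{2w},L_{2v},U_{2w'},L_{2v'}\rangle,\qquad Y(I,I')=\langle U_{2w'},L_{2v}\rangle.$$
Write each set of the instance as $I\cup I'$. For a pair, $I$ and $I'$ are singletons. For a triple, $I$ consists of the twins and $I'$ of the third element. The *tests* are

- $X(I,I')$ and $Y(I,I')$, for each set $I\cup I'$ of the instance;
- $X(\{v\},\{v+1\})$, for each pair of twins.

The set $G$ consists of the following curves, each with at most five vertices:

- the *summit curve* $\langle0,L_T,0\rangle$;
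- the *element curve* $\langle0,L_{2v+1},U_{2v-1},L_{2v+1},0\rangle$, for each element $v$;
- for each test $Z$, the curve $Z^+$ obtained by appending $U_{T-1}$ to $Z$, and the reverse of $Z^+$.

**Lemma 5.** *If the sets can be split, then some curve $c$ has $\mathrm d_{dF}(c,g)\le T$ for all $g\in G$.*

*Proof.* Let $A$ be a colour class of a valid colouring. Partition $A$ into *units*: two twins form a unit if both lie in $A$, and every other element of $A$ is a unit by itself.

Start with the curve $\langle1,3,\dots,2N+1\rangle$. For each unit $[a,b]$, insert the two vertices $2a-1,\,2b+1$ directly after the vertex $2b+1$. We call the inserted vertex $2a-1$ the *dip* of the unit, and the resulting curve $\sigma(A)$. It has the following property for all $v\le w$.

(∗) The first vertex above $2w$ has value $2w+1$. The only vertex after it that can lie below $2v$ is the dip of a unit containing $[v,w]$.

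We claim that $\mathrm d_{dF}(\sigma(A),Z)\le T$ for every test $Z$. Let $I=[v,w]$ and $I'=[v',w']$ be the intervals of $Z$. Let $p$ and $p'$ be the first vertices of $\sigma(A)$ above $2w$ and $2w'$, respectively.

*Case 1: $Z=Y(I,I')$.* No unit contains $[v,w']$, since $I\cup I'\not\subseteq A$. Match the vertices before $p'$ to $U_{2w'}$ and the rest to $L_{2v}$.

*Case 2: $Z=X(I,I')$ and no unit contains $I'$.* Match the vertices before $p$ to $U_{2w}$, and match $p$ to $L_{2v}$. Match $p$ and the following vertices before $p'$ to $U_{2w'}$. Match the rest to $L_{2v'}$.

*Case 3: $Z=X(I,I')$ and a unit with dip $q$ contains $I'$.* No other unit contains $I$. Indeed, if $I\cup I'$ is a set of the instance, then $I\not\subseteq A$, and two twins never lie in different units. Match the vertices before $p$ to $U_{2w}$. Match $p$ and the following vertices before $q$ to $L_{2v}$. Match $q$ to $U_{2w'}$ and the rest to $L_{2v'}$.

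In each case, (∗) shows that all bounds are respected. This proves the claim.

Let $A_1$ and $A_2$ be the two colour classes. Let $c$ consist of $\sigma(A_1)$, then the vertex $T$, then the reverse of $\sigma(A_2)$.

For $Z^+$, align $\sigma(A_1)$ with $Z$, match $T$ to the last vertex of $Z$, and match the rest of $c$ to $U_{T-1}$. The reverse of $Z^+$ is symmetric. For the summit curve, match $T$ to $L_T$. For the element curve of $v$, take the unit $[a,b]$ containing $v$, and match the consecutive vertices $2b+1,\,2a-1,\,2b+1$ of $c$ to the three inner vertices. In these last two cases, the copies of $0$ complete the alignment. ∎

For the converse, we use the fact that every input curve forbids a pattern of its own length.

**Lemma 6.** *If $\mathrm d_{dF}(c,g)\le T$, then there are no indices $i_1<\dots<i_{|g|}$ with $|c_{i_j}-g_j|>T$ for all $j$.*

*Proof.* Suppose there are, and fix an optimal alignment. The vertex $c_{i_j}$ is not matched to $g_j$. By monotonicity and induction on $j$, it is matched only to vertices after $g_j$. This is impossible for $j=|g|$. ∎

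**Lemma 7.** *If some curve $c$ has $\mathrm d_{dF}(c,g)\le T$ for all $g\in G$, then the sets can be split.*

*Proof.* By the summit curve, $c$ has a vertex $c_p\ge T$. Let *side 1* be the sequence of vertices before $c_p$. Let *side 2* be the sequence of vertices after $c_p$, in reverse order. A *descent over $[v,w]$* in a side is a vertex above $2w$ followed, not necessarily directly, by a vertex below $2v$.

By the element curve of $v$, the curve $c$ contains three vertices that lie above, below and above $2v$, in this order. The middle one is not $c_p$, and the side containing it has a descent over $\{v\}$. Colour $v$ with the number of this side.

Suppose that one side has descents over both $I=[v,w]$ and $I'=[v',w']$, and that $X(I,I')$ is a test. If the descent over $I$ ended before the descent over $I'$ began, then their four vertices and $c_p$ would contradict Lemma 6 for $X(I,I')^+$ or its reverse. So the vertex above $2w'$ precedes the vertex below $2v$, and the side has a descent over $[v,w']$. If $Y(I,I')$ is also a test, then this descent and $c_p$ contradict Lemma 6.

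Hence no pair of the instance is monochromatic. If a triple were monochromatic, then the test for its twins would give a descent over $I=[v,v+1]$. The same side would have a descent over $I'=\{v+2\}$, which we have just excluded. ∎

Lemmas 5 and 7 complete the reduction.

**Theorem 8.** *The MEB problem under the discrete Fréchet distance is NP-hard for 1D curves with at most five vertices.*

The $k$-wise discrete Fréchet distance of a set of curves is the smallest possible maximum distance between simultaneously visited vertices in a joint alignment of all the curves. In 1D, it is twice the optimal MEB radius [14, Lemma 9].

**Corollary 9.** *Computing the $k$-wise discrete Fréchet distance, with the number $k$ of curves part of the input, is NP-hard for 1D curves with at most five vertices.*

## 3.2 Continuous Fréchet distance

We reduce from $k$-Clique, which is NP-hard [12] and W[1]-hard in $k$ [8]. Let the graph have vertex set $\{1,\dots,N\}$, and put $K=3k$. The radius is $N$.

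For sequences of numbers, write $a\preceq b$ if there are indices $j_1<j_2<\cdots$ with $a_i\le b_{j_i}$ for every entry $a_i$ of $a$. We use two kinds of curves.

- For a sequence $a$ with entries in $[1,N]$, the curve $\mathrm{tall}(a)$ starts at $-2N$. For each entry $a_i$, it continues with the block $N,\,0,\,2N+a_i,\,0,\,N,\,-2N$.
- For a sequence $b$ with entries in $[0,N]$, let $\mathrm{flat}(b)=\langle0,b_1,0,b_2,0,\dots,0\rangle$.

**Lemma 10.** *Let $\mathcal A$ and $\mathcal B$ be finite sets of sequences with entries in $[1,N]$ and $[0,N]$, respectively. Suppose that $\mathcal A$ contains $(1,\dots,1)$ and $\mathcal B$ contains $(N,\dots,N)$, both of length $K$, and that every sequence in $\mathcal A$ has length $K-1$ or $K$. The following are equivalent.*

1. *Some $h\in[1,N]^K$ satisfies $a\preceq h\preceq b$ for all $a\in\mathcal A$ and $b\in\mathcal B$.*
2. *Some curve $c$ is within continuous Fréchet distance $N$ of all $\mathrm{tall}(a)$, $a\in\mathcal A$, and all $\mathrm{flat}(b)$, $b\in\mathcal B$.*

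*Proof.* Given $h$, take $c=\langle-N,N+h_1,-N,\dots,N+h_K,-N\rangle$. We describe matchings by lists of pairs (value on $c$, value on the input curve). We interpolate linearly between consecutive pairs, so only the listed pairs need to be checked.

For $\mathrm{flat}(b)$, a peak $h_j$ that is assigned to an entry $b_i\ge h_j$ is matched by
$$(-N,0),\ (0,0),\ (N+h_j,b_i),\ (0,0),\ (-N,0).$$
Unused peaks of $\mathrm{flat}(b)$ are traversed at a pair $(0,0)$, while $c$ waits at $0$.

For $\mathrm{tall}(a)$, the block of an entry $a_i$ that is assigned to $h_j\ge a_i$ is matched by
$$(-N,-2N),\ (0,N),\ (0,0),\ (N+h_j,2N+a_i),$$
followed by the same pairs in reverse. At most one peak $h'$ of $c$ is unused. If it directly precedes a used peak $h_j$, replace the displayed list by
$$(-N,-2N),\ (N+h',N),\ (-N,0),\ (N+h_j,2N+a_i).$$
Otherwise it is the last peak, and we change the second half of the last block symmetrically.

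Conversely, let $c$ be given. Call a point of $c$ *low* if its value is at most $-N$. Call it *high*, with *height* $\eta$, if its value is $N+\eta$ for some $\eta>0$. A *chain* is a sequence of high points along $c$ with a low point between every two consecutive ones.

In the matching with $\mathrm{flat}(b)$, a low point is matched to the value $0$, and a point of height $\eta$ to a value at least $\eta$. So the sequence of heights of any chain is $\preceq b$. In particular, a chain has at most $K$ points, each of height at most $N$. The matching with $\mathrm{tall}(a)$ gives a chain whose $i$-th point has height at least $a_i$.

Take the chain given by $(1,\dots,1)$, and cut $c$ into $K$ pieces at low points between its members. Let $h_j$ be the largest height in piece $j$. These heights belong to a chain, so $h\in[1,N]^K$ and $h\preceq b$ for all $b\in\mathcal B$.

No piece contains two high points separated by a low point, since that would give a chain with $K+1$ points. Hence the points of any chain lie in different pieces, and $a\preceq h$ for all $a\in\mathcal A$. ∎

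We intend $h$ to consist of $k$ triples $(z_i,\,N,\,N+1-z_i)$, where $z_1,\dots,z_k$ form a clique. Besides the two constant sequences, we take the following.

- For $1\le i\le k$ and $1\le z<N$, the set $\mathcal A$ contains the sequence $a^{i,z}$ of length $K-1$. Its entry at position $3i-2$ is $z+1$, its entry at position $3i-1$ is $N+1-z$, and all other entries are $1$.
- For $1\le i<j\le k$ and each ordered pair $(v,w)$ of equal or non-adjacent vertices, the set $\mathcal B$ contains $(\beta_1,N,\beta_2,N,\dots,N,\beta_K)$. Here
$$\beta_{3i-2}=v-1,\quad\beta_{3i}=N-v,\quad\beta_{3j-2}=w-1,\quad\beta_{3j}=N-w,$$
and all other $\beta_p$ are $0$.

**Lemma 11.** *A sequence $h$ as in Lemma 10 exists if and only if the graph has a $k$-clique.*

*Proof.* For $h\in[1,N]^K$ we have
$$h\preceq(\beta_1,N,\dots,N,\beta_K)\iff h_p\le\beta_p\text{ for some }p.\tag{1}$$
Indeed, if $h_p\le\beta_p$, assign the other entries of $h$ to the $K-1$ separating copies of $N$. If $h_p>\beta_p$ for all $p$, then by induction $h_p$ must be assigned to a position at least $2p$. This is impossible for $p=K$.

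Given a clique, take the intended $h$. If $z_i\ge z+1$, then $a^{i,z}\preceq h$ by skipping the last entry of $h$. If $z_i\le z$, we skip the first entry instead. For a sequence of $\mathcal B$ defined by $i,j,v,w$, we have $z_i\ne v$ or $z_j\ne w$, so the right side of (1) holds.

Conversely, given $h$, put $z_i=\lfloor h_{3i-2}\rfloor$. We claim that $h_{3i}\ge N+1-z_i$. This is clear if $z_i=N$. Otherwise consider $a^{i,z_i}\preceq h$, in which each position $p$ is assigned to $p$ or $p+1$. Position $3i-2$ cannot be assigned to itself, since $h_{3i-2}<z_i+1$. So position $3i-1$ is assigned to $3i$, which proves the claim.

If $z_i$ and $z_j$ were equal or non-adjacent for some $i<j$, then the corresponding sequence of $\mathcal B$ would have $h_p>\beta_p$ for all $p$. This contradicts (1). ∎

The reduction takes polynomial time, and every curve has at most $18k+1$ vertices.

**Theorem 12.** *The MEB problem under the continuous Fréchet distance for 1D curves is W[1]-hard with parameter $m$. It is NP-hard when $m$ is unbounded.*

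**Remark.** The reduction of [14, Section 2.1] does not carry over to the continuous distance as stated there. The strings $AAB$ and $ABB$ have no common supersequence of length three. Yet for $(i,j)=(2,1)$, the curve $\langle0,-2,0,-2,0,2,0,2,0\rangle$, which encodes $AABB$, is within continuous distance $1$ of all four constructed curves. The counting curve $\langle-1,3,-1\rangle$ waits at the value $1$ during the second peak of this center, and so fails to count it.

# 4 An algorithm for the continuous Fréchet distance in 1D

Put $D=2r$, and place one *walker* on each input curve. A *traversal* moves all walkers continuously and piecewise linearly, without going backwards, from the starts to the ends of their curves. Let $P_i(t)$ be the value of walker $i$ at time $t\in[0,1]$. The traversal is *valid* if $|P_i(t)-P_j(t)|\le D$ for all $i,j,t$. This is the setting of Dumitrescu and Rote [10], and the next lemma is the continuous counterpart of [14, Lemma 9].

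**Lemma 13.** *A center with radius $r$ exists if and only if a valid traversal exists.*

*Proof.* Given a valid traversal, $\frac12(\max_iP_i+\min_iP_i)$ is such a center. Given a center, move along it and let each walker follow its own piecewise linear matching. Whenever one matching advances on its input curve while the center stands still, let the other walkers wait. All walkers stay within distance $r$ of the same point. ∎

We may assume that the ranges of the curves share a point. Otherwise, the numbers $\alpha=\min_i\max g_i$ and $\beta=\max_i\min g_i$ satisfy $\alpha<\beta$. At all times, some walker is at most $\alpha$ and another is at least $\beta$. Contracting $[\alpha,\beta]$ to a point therefore lowers $\max_iP_i-\min_iP_i$ by exactly $\beta-\alpha$. The contraction is monotone, so it maps edges to edges up to reparametrization. We apply it and decrease $D$ by $\beta-\alpha$, rejecting if $D$ becomes negative.

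We also remove edges of length zero. Let $V$ be the set of vertex values, and let $m_0$ be the smallest complexity of an input curve.

For $f\le f'$, a *passage from $f$ to $f'$* is a curve from $f$ to $f'$ that stays in $[f-D,f'+D]$ and never drops more than $2D$ below an earlier value. For $f\ge f'$ the definition is mirrored. For $f=f'$, both versions say that the curve stays within distance $D$ of $f$.

**Lemma 14.** *Any finite set of passages from $f$ to $f'$ has a valid traversal.*

*Proof.* Assume $f\le f'$, and let $W$ be the set of vertex values of the passages. We maintain the invariant that all walkers are at a common value $x\le f'$ and that the remainder of each curve is a passage from $x$ to $f'$. Initially $x=f$.

One at a time, each walker advances to the last point of value $x$ that it can reach without leaving $[x-D,x+D]$. The others wait at $x$, so this motion is valid. If $x=f'$, all walkers have now finished.

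Suppose $x<f'$. No remainder goes below $x-D$, so no remainder returns to $x$ before exceeding $x+D$. In particular, every remainder leaves $x$ upwards. Let $x'\le f'$ be the smallest element of $W\cup(W-D)$ above $x$. No vertex value lies in $(x,x')$, so all walkers can rise to $x'$ together.

To restore the invariant, we show that no walker later reaches a value $y<x'-D$. Suppose one does, and let $v\ge x'$ be its largest value between leaving $x$ and reaching $y$. Then $v\in W$.

- If $v>x+D$, then $v-D\ge x'$. So $v-y>2D$, which is impossible in a passage.
- If $v\le x+D$, then $y<x$. So the walker returns to $x$ before exceeding $x+D$, which we have excluded.

The process ends because $x$ increases within a finite set. ∎

Consider numbers $f_1,\dots,f_s$ with $s\ge2$. The *head* of a curve is its part up to the first visit of $f_1$, and its *tail* is the part from the last visit of $f_s$. We call $(f_1,\dots,f_s)$ a *skeleton* if all heads and tails exist and the following hold.

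- **(S1)** Each curve consists of its head, then passages from $f_j$ to $f_{j+1}$ for $j=1,\dots,s-1$, then its tail.
- **(S2)** The heads stay within distance $D$ of $f_1$ and have a valid traversal. The same holds for the tails and $f_s$.

**Lemma 15.** *A valid traversal exists if and only if there is a skeleton with $s\le\max(2,m_0)$ and all $f_j\in V\cup(V-D)\cup(V+D)$.*

*Proof.* Given a skeleton, concatenate the traversals from (S2) and Lemma 14.

Conversely, fix a valid traversal. Choose finitely many *breakpoints*, including $0$ and $1$, between which all $P_i$ are linear. Consider the continuous functions $\phi$ that are linear between consecutive breakpoints and satisfy $|\phi-P_i|\le D$ for all $i$. It suffices to check this condition at the breakpoints. These functions form a compact set that contains $P_1$. Choose one with minimum total variation.

*Case 1: $\phi$ is constant.* Then $J=[\max V-D,\ \min V+D]$ is not empty. Since the traversal is valid, each curve reaches a value at least $\max V-D$ and a value at most $\min V+D$. So its range meets $J$.

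The ranges and $J$ are thus pairwise intersecting intervals, and their largest left endpoint $f\in V\cup(V-D)$ lies in all of them. Take $f_1=f_2=f$. Every curve visits $f$ and stays within distance $D$ of it, so (S1) holds.

*Case 2: $\phi$ is not constant.* Let $f_1=\phi(0),f_2,\dots,f_s=\phi(1)$ be its successive local extreme values. They alternate between *peaks* and *valleys*. Each is attained on a maximal time interval, possibly a single point, which we call its *plateau*.

The plateau of a peak $f_j$ contains a breakpoint $t_j$ at which some walker is at $f_j+D$. Otherwise we could lower $\phi$ slightly on this plateau and reduce its variation. Since the traversal is valid, all walkers are at least $f_j$ at time $t_j$. Symmetrically, the plateau of a valley $f_j$ contains a time $t_j$ at which one walker is at $f_j-D$ and all are at most $f_j$. Hence the values $P_i(t_1),\dots,P_i(t_s)$ alternate strictly for every $i$, and so $s\le m_0$.

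Put $t_0=0$ and $t_{s+1}=1$. For a peak $f_j$, we have $\phi\le f_j$ on $[t_{j-1},t_{j+1}]$. The walker at $f_j+D$ therefore attains its maximum over this interval at $t_j$. At each end of the interval, it is either below $f_j$ or at an endpoint of its curve. So this maximum is a vertex value, and $f_j\in V-D$. Likewise, valleys lie in $V+D$.

Now fix a walker $P$. For $j<s$, let $u_j$ be the first time in $[t_j,t_{j+1}]$ with $P=f_j$. Let $u_s$ be the last time in $[t_{s-1},t_s]$ with $P=f_s$. These times exist by the intermediate value theorem, and $u_1<\dots<u_s$.

Between $t_j$ and $u_j$, the walker stays within distance $D$ of $f_j$. For a peak, this holds because $f_j\le P\le\phi+D\le f_j+D$ there, and valleys are symmetric. It follows that:

- on $[u_j,u_{j+1}]$, the walker is within distance $D$ of the monotone function $\phi(\min(t,t_{j+1}))$, whose values lie between $f_j$ and $f_{j+1}$;
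- on $[0,u_1]$ it is within distance $D$ of $f_1$, and on $[u_s,1]$ it is within distance $D$ of $f_s$.

Move $u_1$ back to the first visit of $f_1$, and move $u_s$ forward to the last visit of $f_s$. Extend the corresponding monotone functions by the constants $f_1$ and $f_s$. Each piece $P|_{[u_j,u_{j+1}]}$ is now within distance $D$ of a function that moves monotonically in the direction from $f_j$ to $f_{j+1}$ and stays between these values. So each piece is a passage, and (S1) holds.

*Condition (S2).* In both cases, the heads stay within distance $D$ of $f_1$. Run the given traversal, but stop each walker at the end of its head. Two walkers that have not stopped are within distance $D$ as before, and stopped walkers are at $f_1$. This is a valid traversal of the heads. The tails are symmetric. ∎

**Lemma 16.** *Suppose each curve in a set stays within distance $D$ of $f$ and ends at its first visit of $f$. Then we can decide in polynomial time whether the set has a valid traversal.*

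*Proof.* Each curve lies on one side of $f$. Call the distance of a point from $f$ its *height*. A position of the walkers is valid exactly if the heights of any two walkers on opposite sides sum to at most $D$.

Call a vertex a *rest* if it is the first vertex of its curve or has smaller height than all earlier vertices. The last vertex is a rest. We reject if the starting position is invalid. Otherwise, we repeatedly move some walker to its next rest while the others wait, provided this motion is valid. We accept if all walkers finish. There are at most $nm$ moves.

Suppose the procedure gets stuck although a valid traversal exists. For each unfinished walker, let its *barrier* be a highest vertex from its current rest up to, but excluding, its next rest. No point of the curve up to the barrier is lower than the current rest.

In the valid traversal, consider the first moment at which one of these walkers, say $i$, is at its barrier. Every other walker is then at least as high as its current rest. For finished walkers this holds because their rest has height $0$. So the barrier of $i$ is within distance $D$ of all current rests on the opposite side. Thus $i$ could have moved, a contradiction. ∎

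**Algorithm.** Make the ranges intersect as described above. Enumerate all sequences $(f_1,\dots,f_s)$ over $V\cup(V-D)\cup(V+D)$ with $2\le s\le\max(2,m_0)$. Accept if one of them is a skeleton.

**Theorem 17.** *Given $n$ curves in 1D with at most $m$ vertices each, the shortest of which has $m_0$ vertices, the decision version of the MEB problem under the continuous Fréchet distance can be solved with $(3nm)^{m_0+O(1)}$ arithmetic operations.*

*Proof. Correctness:* This follows from Lemmas 13 and 15.

*Running time:* There are $(3nm)^{m_0+O(1)}$ candidate sequences. Condition (S2) is tested with Lemma 16, applied to the heads and to the reversed tails. Condition (S1) is tested separately for each curve. A curve visits each $f_j$ at most $m$ times, and a linear scan decides whether the part between two given visits is a passage. So (S1) is a reachability question in a layered graph with $s$ layers of at most $m$ nodes. ∎

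# 5 Conclusions

Bounding the complexity of the input curves does not make the MEB problem tractable, except for the continuous Fréchet distance in 1D. Even there, no algorithm with running time $F(m)\cdot n^{O(1)}$ for a computable function $F$ exists unless FPT = W[1].

Our lower bounds concern exact computation. For the discrete distance with fixed $m$ and $d$, this is unavoidable by a standard grid argument. All input vertices lie within twice the optimal radius of the vertices of any one input curve. Snapping them to a grid therefore leaves a bounded number of distinct curves and gives a $(1+\varepsilon)$-approximation. So, unless P = NP, the $(2-\varepsilon)$-hardness of [14] for the discrete distance does not extend to short curves.

The main remaining question is the discrete distance in 1D for $m=3$ and $m=4$. Our reduction uses all five vertices both in the element curves and in the tests, so hardness for smaller $m$ would need a different construction.
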